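\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\edge}[1]{\xrightarrow{#1}}
\newcommand{\solid}[1]{\rightarrow_{#1}}
\newcommand{\dashed}[1]{\dashrightarrow_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\at}{\mathit{at}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\ein}{\mathsf{in}}
\newcommand{\eret}{\mathsf{ret}}
\newcommand{\eout}{\mathsf{out}}

\title{Composing agent updates and counting scenes\\ in dynamic epistemic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
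\maketitle

\begin{abstract}
The \emph{agent-update frames} of Singh, Lodaya and Khemani (2022) extend the action frames of dynamic epistemic logic with arrows which add and delete agents. We call a finite sequence of such frames a \emph{story} and its members \emph{scenes}, and ask what stories can do and how many scenes they need. Models are transitive, with at least two agents and one fluent, and results are compared up to bisimulation.
We show that stories perform exactly the \emph{regular updates}, which take finitely many copies of a model and link them by programs of propositional dynamic logic. If $k$ is the least nesting depth of tests in such a description of an update, its shortest story has at least $k+1$ and at most $k+3$ scenes. Both bounds are attained for every $k$. So no fixed number of scenes is enough, and bringing in agents from outside saves at most two scenes.
When preconditions may themselves contain update modalities, every story can be retold in three scenes. Two are not always enough, even on finite KD45 models. On reflexive models the corresponding number is exactly two.
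\end{abstract}

\begin{quote}
\textit{A whole is that which has a beginning, a middle, and an end.} (Aristotle, \emph{Poetics})
\end{quote}

\section{Introduction}

Dynamic epistemic logic describes an action by a finite frame of events, and computes its effect on a Kripke model by a product (Baltag, Moss \& Solecki, 1998). Two such frames in a row have the effect of a single frame (Baltag \& Moss, 2004). However long a course of events may be, it can be summarised as one action.

Singh, Lodaya and Khemani (2022) extend the frames so that agents can come and go. In their \emph{sum-product update}, a new agent has some beliefs ascribed to it and inherits others from those who watch it arrive. Their main application tells the story of \emph{The Gruffalo} in five updates, with a character who begins as the invention of another character.

This suggests some questions. Can a long story always be told in a few updates? Does inventing characters allow anything to be done to the beliefs of the real ones which could not be done otherwise? Which transformations of a model can be brought about at all?

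We answer these questions for transitive models with at least two agents and one fluent. Stories perform exactly the transformations in which finitely many copies of the model are linked by programs of propositional dynamic logic (PDL). The \emph{length} of such a transformation is the least number of updates, or scenes, which perform it. Its \emph{rank} is the least depth to which tests must be nested to describe it. We prove that
\[ \text{rank}+1\ \le\ \text{length}\ \le\ \text{rank}+3, \]
and that both bounds are attained at every rank. The upper bound uses no invented characters, and the lower bounds allow any number of them.

Preconditions in agent-update frames are formulas of basic epistemic logic. If they may contain update modalities, as is common in dynamic epistemic logic, the hierarchy of lengths collapses, but it does not collapse to one. Three scenes always suffice and are sometimes needed, even on the KD45 models used for belief. On reflexive models, including the S5 models used for knowledge, the number is two.

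The three scenes have different jobs. The first lays out a program as a network of worlds. In the second, agents inherit beliefs along the network. By transitivity they then consider the worlds of the network possible too, and the third scene removes those worlds. With basic preconditions, each level of tests costs one more scene in the middle.

The article is arranged as follows. Section~\ref{sec:background} recalls agent updates and PDL. Section~\ref{sec:stories} defines stories, gives examples and translates stories into programs. Section~\ref{sec:construct} goes in the other direction. Section~\ref{sec:count} proves that the bounds are sharp and treats richer preconditions. Earlier work is discussed in Section~\ref{sec:related}.

\section{Background}\label{sec:background}

Fix a countably infinite set $\mathcal A$ of agents, a finite set $\mathit{Prop}$ of fluents containing $p$, and a finite \emph{cast} $A\subseteq\mathcal A$ containing two distinct agents $a$ and $b$.

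A \emph{model} $M=(S,\{R_c\},I)$ has a set of worlds, a transitive relation for each agent and an interpretation of the fluents. An absent agent has the empty relation, and $M$ is \emph{on $A$} if all agents outside $A$ are absent. We call $M$ reflexive, KD45 or S5 if the relations of the agents in $A$ are, respectively, reflexive, serial and Euclidean, or equivalences.

The language EL is built from $\top$ and the fluents by Boolean connectives and modalities $P_c$, where $P_c\phi$ holds at $s$ if $\phi$ holds at some $t\in R_c(s)$. We write $\Diamond\phi$ for $\bigvee_{c\in A}P_c\phi$. We also use a label $\eps$, for which $R_\eps$ is the identity and $P_\eps\phi$ is $\phi$.

The next two definitions are those of Singh et al.\ (2022), with the second restated in terms of a labelled graph.

\begin{definition}[Agent-update frame]
A \emph{frame} $U$ has a finite set $E$ of events, preconditions $\pre:E\to\mathrm{EL}$ and postconditions $\post:E\to(\mathit{Prop}\to\{\top,\bot,\mathit{no}\})$. For each of finitely many agents $c$ it has relations $O_c$, $O_c^+$ and $O_c^-$ on $E$. Agent $c$ is \emph{added} at $u$ if $O_c^+(u)\ne\emptyset$, is \emph{deleted} at $u$ if $O_c^-(u)\ne\emptyset$, and is an \emph{observer} at $u$ if $O_c(u)=\{u\}$.
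\end{definition}

\begin{definition}[Sum-product update]\label{def:update}
For an agent $c$, the graph $G_c$ on the events of $U$ has the following edges.
\begin{description}
\item[unforgotten:] $u\edge{c}v$, if $uO_cv$ and not $uO_c^-v$;
\item[ascribed:] $u\edge{\eps}v$, if $uO_c^+v$ and $c$ is not deleted at $u$;
\item[inherited:] $u\edge{d}u$, if $d$ is an observer at $u$, and $c$ is added and not deleted at $u$.
\end{description}
The worlds of $M*U$ are the pairs $(s,u)$ with $M,s\models\pre(u)$. A fluent has at $(s,u)$ the value given by $\post(u)$, where $\mathit{no}$ means its value at $s$. There is a \emph{$Q_c$-step} from the world $(s,u)$ to the world $(t,v)$ if $G_c$ has an edge $u\edge{\ell}v$ with $sR_\ell t$. The relation of $c$ in $M*U$ is the transitive closure of $Q_c$.
\end{definition}

We write $u\solid c v$ for a \emph{solid} arrow $uO_cv$ and $u\dashed c v$ for a \emph{dashed} arrow $uO_c^+v$. Unless something else is specified, relations are empty, preconditions are $\top$ and postconditions are $\mathit{no}$. The \emph{announcement} of $\phi$ has one event, with precondition $\phi$ and a solid loop for each agent of $A$.

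Singh et al.\ also ask an observer to have agency at the event. If this is read as excluding deleted agents, nothing below changes. Our constructions leave $O^-$ empty, and our lower bounds do not depend on who the observers are.

We present the programs of PDL (Fischer \& Ladner, 1979) as automata.

\begin{definition}[Programs and levels]
A \emph{program} $\pi$ is a finite graph with edges labelled by agents or $\eps$, a formula $\tau(q)$ at each state $q$, called its \emph{test}, an initial state $i_\pi$ and a final state $f_\pi$. A \emph{run} in $M$ is a sequence $(s_0,q_0),\dots,(s_n,q_n)$, $n\ge0$, in which each $s_j$ satisfies $\tau(q_j)$, and each move follows an edge $q_j\edge{\ell}q_{j+1}$ with $s_jR_\ell s_{j+1}$. We write $s\,\pi\,t$ if there is a run from $(s,i_\pi)$ to $(t,f_\pi)$. The formula $\dia\pi\phi$ holds at $s$ if $\phi$ holds at some such $t$.

Let $L_0=\mathrm{EL}$. Let $L_{k+1}$ extend the grammar of EL by the modalities $\dia\pi$ whose tests are in $L_k$. These levels increase with $k$, and their union is PDL.
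\end{definition}

By Kleene's theorem, programs define the same relations as regular expressions over agents and the same tests, and we use both notations. In particular programs are closed under finite unions, including the empty one. All PDL formulas are invariant under bisimulation.

\section{Stories and regular updates}\label{sec:stories}

An \emph{update} is a partial function from pointed models on $A$ to pointed models on $A$. Two updates are \emph{equivalent} if they have the same domain and give bisimilar results. Equivalence \emph{on} a class of models restricts only the inputs.

\begin{definition}[Story]
A \emph{story} is a sequence $(U_1,u_1),\dots,(U_n,u_n)$ of $n\ge1$ pointed frames, its \emph{scenes}. It takes $(M,s)$ to $M*U_1*\dots*U_n$, pointed at $(s,u_1,\dots,u_n)$, and is \emph{executable} when that world exists. Agents outside $A$ which it mentions are \emph{extras}, and their relations are forgotten at the end. A \emph{rich} story is defined in the same way, with preconditions from PDL.
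\end{definition}

Remark~\ref{rem:rich} will show that allowing PDL in preconditions amounts to allowing update modalities there.

\begin{definition}[Regular update]
A \emph{transformer} $T$ has a finite set $E$ of events, preconditions in PDL, postconditions as before, and a program $\pi_c^{uv}$ for every $c\in A$ and $u,v\in E$. It mentions only agents of $A$. The worlds and the interpretation of $M*T$ are as in Definition~\ref{def:update}. The relation of $c$ is the transitive closure of the relation which holds between worlds $(s,u)$ and $(t,v)$ when $s\,\pi_c^{uv}\,t$. An update is \emph{regular} if it is equivalent to one given by a transformer with a designated event.
\end{definition}

The \emph{conditions} of a transformer are its preconditions and the tests of its programs.

\begin{definition}[Length and rank]
The \emph{length} of an update is the least number of scenes in an equivalent story, extras being allowed. Its \emph{rank} is the least $k$ for which there is an equivalent transformer with all conditions in $L_k$.
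\end{definition}

\subsection{Examples}

\begin{example}\label{eg:between}
Let $A=\{a,b\}$. Introduce a go-between $g$ by one event, with solid loops for $a$ and $b$ and a dashed loop for $g$. Its relation becomes $(R_a\cup R_b)^*$. Now announce $P_gp$. This story is executable exactly where a $p$-world is reachable. No EL precondition says that, so the story has length two.
\end{example}

We rely only on the semantics of Singh et al., and not on their proof system or complexity bounds. Their reduction axiom~9 accounts for one $Q_g$-step, so in this example it fails at a world whose nearest $p$-world is two arrows away.

\begin{example}\label{eg:soft}
Take one event $u$. The programs $\pi_a^{uu}=b$ and $\pi_b^{uu}=a$ exchange the beliefs of two agents. For another update, let $R_a$ point to worlds which are at least as plausible, and let $R_b$ relate the comparable worlds. Keep $R_b$ and put
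\[ \pi_a^{uu}=(p?;a;p?)\cup(\neg p?;a;\neg p?)\cup(\neg p?;b;p?). \]
This is the lexicographic upgrade with $p$ of van Benthem (2007). Both updates have rank zero.
\end{example}

\begin{example}\label{eg:T}
Several lower bounds will use the following transformer $T[\pi]$, for a program $\pi$. It has events $u$ (designated), $v$ and $w$. Its nonempty programs are $\pi_a^{uv}=\pi$, $\pi_b^{vw}=\eps$, and $\pi_c^{ww}=c$ for $c\in A$. The $a$-successors of $(s,u)$ are the worlds $(t,v)$ with $s\,\pi\,t$. They have no $a$-successors themselves. The $w$-worlds form a copy of $M$, so $(t,v)$ and $(t',v)$ are bisimilar exactly when $t$ and $t'$ are.

Suppose that a story, possibly rich, gives a result bisimilar to this one. Then every $a$-successor of its designated world is reached by a \emph{single} $Q_a$-step of the last scene. Otherwise an intermediate world would be an $a$-successor with an $a$-successor.
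\end{example}

\subsection{From stories to programs}

This direction adapts the program transformation of van Benthem, van Eijck and Kooi (2006).

\begin{lemma}[Pulling back]\label{lem:pull}
Let $T$ be a transformer. For each PDL formula $\phi$ over $A$ and event $u$ there is a PDL formula $\phi^u$ such that a world $(s,u)$ of $M*T$ satisfies $\phi$ iff $M,s\models\phi^u$. If $\phi\in\mathrm{EL}$, then $\phi^u$ is built from $\top$ and fluents by Boolean connectives and modalities whose tests are $\top$ or conditions of $T$.
\end{lemma}

\begin{proof}
Define a program $\rho_c^{uv}$ as follows. Take a state for each event $w$, with test $\pre(w)$. Join $w$ to $w'$ through a copy of $\pi_c^{ww'}$, using $\eps$-edges at both ends. The final state is $v$. The initial state is a new duplicate of $u$ with no incoming edges. Then $s\,\rho_c^{uv}\,t$ iff $(s,u)$ and $(t,v)$ are worlds of $M*T$ related by $c$. Let $\rho_\eps^{uv}$ be $\eps$ if $u=v$, and empty otherwise.

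The translation of a fluent is $\top$, $\bot$ or the fluent itself, according to $\post(u)$. The translation commutes with Boolean connectives, and
\[ (P_c\phi)^u=\bigvee_v\dia{\rho_c^{uv}}\phi^v,\qquad
   (\dia\pi\phi)^u=\bigvee_v\dia{\hat\pi^{uv}}\phi^v. \]
Here $\hat\pi^{uv}$ has states $(q,w)$ with tests $\pre(w)\wedge\tau(q)^w$. For each edge $q\edge\ell q'$ of $\pi$, it joins $(q,w)$ to $(q',w')$ through a copy of $\rho_\ell^{ww'}$. It starts at $(i_\pi,u)$ and ends at $(f_\pi,v)$. Correctness follows by induction on the formula.
\end{proof}

\begin{theorem}[Stories are regular]\label{thm:regular}
Every rich story is a regular update. A story with $n$ scenes and EL preconditions has rank at most $n-1$.
\end{theorem}

\begin{proof}
For the moment count the extras as part of the cast. A frame is a transformer, with $\pi_c^{uv}$ the union of the labels of the edges from $u$ to $v$ in $G_c$. Its conditions are $\top$ and its preconditions.

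A transformer $T$ followed by a frame $U$ is again a transformer. Its events are the pairs $(u,e)$, with preconditions $\pre(u)\wedge\pre(e)^u$. The postcondition of $e$ overrides that of $u$ except where it is $\mathit{no}$. The program for $c$ from $(u,e)$ to $(v,e')$ is the union of the $\rho_\ell^{uv}$ over the edges $e\edge\ell e'$ of the graph $G_c$ of $U$. It describes exactly the $Q_c$-steps.

If the conditions of $T$ are in $L_k$ and $\pre(e)\in\mathrm{EL}$, then $\pre(e)^u\in L_{k+1}$ by Lemma~\ref{lem:pull}. Induction on $n$ gives both statements for the enlarged cast. Finally, extras are absent from the input. So we can drop their programs, remove edges labelled by them and replace formulas $P_g\phi$, for extras $g$, by $\bot$. This raises no level.
\end{proof}

\section{The story constructed}\label{sec:construct}

\begin{theorem}[Realisation]\label{thm:realise}
Let $T$ be a transformer with conditions in $L_k$ and designated event $u_0$. There is a story with $k+3$ scenes and no extras which has the same domain as $(T,u_0)$ and gives isomorphic results.
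\end{theorem}

The proof occupies this section. We construct scenes $V_0,\dots,V_{k+2}$ and write $M_j=M*V_0*\dots*V_j$. There are no spare agents or fluents with which to record anything, and every relation is transitively closed after every scene. We deal with this by alternating $a$ and $b$ along auxiliary paths, and by marking worlds with paths of known length. Put $\bar a=b$, and $\bar c=a$ for every other $c\in A$.

\subsection{The network is laid out}

Call the programs $\pi_c^{uv}$ \emph{outer}. Call a program \emph{inner} if it occurs in a condition of $T$, at any depth of nesting. The \emph{depth} of an inner program is the least $j\ge1$ such that its tests are in $L_{j-1}$. Thus $j\le k$, and a formula in $L_j$ contains only programs of depth at most $j$. Take disjoint copies of all these programs. By adding a state, assume that each initial state has test $\top$.

Form one graph, whose vertices we call \emph{ports}. They are the states of these programs with their tests, the events $u$ of $T$ with tests $\tau(u)=\pre(u)$, and one more port $o$. The edges are:
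\begin{itemize}
\item the edges of the programs;
\item \emph{linking} edges $u\edge\eps i_\pi$ and $f_\pi\edge\eps v$, for each outer $\pi=\pi_c^{uv}$;
\item an \emph{entry} edge $o\edge\eps i_\pi$, for each inner $\pi$;
\item a \emph{query} edge $q\edge\eps o$, for each port $q\ne o$;
\item a loop $o\edge c o$, for each $c\in A$.
\end{itemize}
The ports are events of $V_0$. Each edge $q\edge\ell q'$ is replaced by a \emph{wire}, with one or two new events $h,h'$ of its own, called \emph{joints}:
\[
\begin{array}{ll@{\qquad\quad}ll}
\ell=\eps: & q\dashed a h\dashed b q', & \ell=a: & q\solid a h\dashed b q',\\[2pt]
\ell=b: & q\dashed a h\solid b q', & \text{otherwise}: & q\dashed a h\solid\ell h'\dashed b q'.
\end{array}
\]
Ports and joints are \emph{nodes}. All arrows leaving a node belong to one agent, and no arrow of that agent enters it.

Give the nodes distinct numbers $\nu(e)\in\{1,\dots,N-1\}$. Add \emph{flag} events $[n,c]$ for $0\le n\le N$ and $c\in\{a,b\}$, with $[n,c]\dashed c[n-1,\bar c]$ for $n\ge1$. If node $e$ is left by agent $c$, add $e\dashed c[\nu(e),\bar c]$ and $e\dashed c[N,\bar c]$. This completes $V_0$. All its preconditions are $\top$, and its designated event is $u_0$.

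There are no solid loops, hence no observers and no inheritance. No event is both entered and left by the same agent, so transitive closure adds nothing. A wire for $q\edge\ell q'$ therefore leads from $(s,q)$ to exactly the $(t,q')$ with $sR_\ell t$.

The \emph{height} of a world is the supremum of the lengths of paths from it. Height $n$ is expressed by $H_n=\Diamond^n\top\wedge\neg\Diamond^{n+1}\top$. A flag world $(s,[n,c])$ has height $n$, and every other world has height greater than $N$. Put
\[ \at_e=\Diamond H_{\nu(e)}\wedge\Diamond H_N,\qquad
   \Diamond'\chi=\Diamond(\Diamond^{N+1}\top\wedge\chi). \]
Then $\at_e$ holds exactly at the worlds $(s,e)$, and $\Diamond'$ ranges over successors which are not flag worlds. For an edge $q\edge\ell q'$ with first joint $h$, let $\dia{q\edge\ell q'}\chi$ abbreviate $P_a(\at_h\wedge\Diamond'\chi)$, or $P_a(\at_h\wedge\Diamond'\Diamond'\chi)$ if there are two joints. At $(s,q)$ it says that $\chi$ holds at some $(t,q')$ with $sR_\ell t$.

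\subsection{The tests are evaluated}

The \emph{body} of an inner program $\pi$ consists of its states and the joints of its own edges. Let $r_\pi$ be the joint of the query edge from $f_\pi$, which is outside the body. For $0\le j\le k$ we maintain the following properties of $M_j$.
\begin{enumerate}
\item[(1)] Its worlds are among those of $M_0$, with the same interpretation. Every world of $M_0$ whose event is in no body of depth at most $j$ is present, with exactly its original outgoing arrows. Call these worlds \emph{intact}.
\item[(2)] Every other world of $M_j$ has an $a$-loop. Its arrows lead only to worlds whose event is $r_\pi$ or in the body of $\pi$, for some $\pi$ of depth at most $j$.
\item[(3)] For $\pi$ of depth at most $j$, each $(s,i_\pi)$ is present, and has an $a$-arrow to $(t,r_\pi)$ iff $s\,\pi\,t$ in $M$.
\end{enumerate}
They hold for $j=0$. By (2), a world which is not intact has infinite height and no arrow to a flag world. So in $M_j$ the operator $\Diamond'$ keeps its meaning, and $\at_e$ holds exactly at the intact worlds with event $e$.

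Translate the formulas occurring in $T$ into EL. The translation $\phi\mapsto\phi^\#$ fixes $\top$ and fluents, commutes with Boolean connectives, and has
\[ (P_c\phi)^\#=\dia{o\edge c o}\phi^\#,\qquad
   (\dia\pi\phi)^\#=\dia{o\edge\eps i_\pi}P_a(\at_{r_\pi}\wedge\Diamond'\phi^\#). \]
Induction on $\phi$, using (1) and (3), gives
\begin{equation}\tag{$*$}\label{eq:sharp}
M_j,(s,o)\models\phi^\#\iff M,s\models\phi\qquad\text{for }\phi\in L_j\text{ occurring in }T.
\end{equation}
For a port $q\ne o$ let $\ok_q=\at_q\wedge\dia{q\edge\eps o}\tau(q)^\#$. For a joint $h$ let $\ok_h=\at_h$. If $\tau(q)\in L_j$, then $\ok_q$ holds in $M_j$ exactly at the intact $(s,q)$ with $M,s\models\tau(q)$.

For $1\le j\le k$, let $X_j$ be the union of the bodies of depth $j$. The scene $V_j$ has three events, with
\[
\pre(\ein)=\bigvee_{e\in X_j}\ok_e,\qquad
\pre(\eret)=\bigvee_{\pi\text{ of depth }j}\at_{r_\pi},\qquad
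\pre(\eout)=\neg\pre(\eret)\wedge\neg\bigvee_{e\in X_j}\at_e.
\]
Every agent of $A$ has a solid loop at $\ein$, and solid arrows from $\eret$ and $\eout$ to all three events. In addition $\ein\solid a\eret$ and $\ein\dashed a\ein$. The designated event is $\eout$.

The preconditions exclude one another, so we identify each world of $M_j$ with the world of $M_{j-1}$ from which it comes. The only worlds lost are those at ports of $X_j$ whose tests fail.

Consider first the $\eout$-worlds and $\eret$-worlds. In $M_{j-1}$, the only arrows entering a body of depth $j$ from outside it are the $b$-arrows ending its entry wire. Their targets $(s,i_\pi)$ survive, so these worlds lose no arrows. They gain none either. For $c\ne a$, every $Q_c$-step is an old $c$-arrow. A $Q_a$-path from one of these worlds never meets an $\ein$-world, so it consists of old $a$-arrows. Since the old relations were transitive, (1) follows, and (2) and (3) persist for smaller depths.

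At $\ein$, agent $a$ is added and all other agents of $A$ are observers. So the $Q_a$-steps from an $\ein$-world lead to itself, to the $\ein$-worlds which are its successors for any agent, and to the $\eret$-worlds which are its $a$-successors. The $\eret$-worlds have no $a$-arrows, and the other agents lead from $\ein$-worlds only to $\ein$-worlds. This gives (2). The paths of $M_{j-1}$ through $\ein$-worlds from $(s,i_\pi)$ to $(t,f_\pi)$ are the runs of $\pi$, with edges replaced by wires. As $(t,f_\pi)$ is the only predecessor of $(t,r_\pi)$ in $M_{j-1}$, we get (3).

\subsection{The copies are linked}

For $c\in A$, the \emph{$c$-nodes} are the states of the programs $\pi_c^{uv}$, together with the joints of their edges and of their linking edges. Put
\[ \alpha=\bigvee_{u\in E}\ok_u,\qquad \beta_c=\bigvee_{e\text{ a $c$-node}}\ok_e. \]
All the worlds concerned are intact in $M_k$, and all their tests are in $L_k$. The events of $V_{k+1}$ are:
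\begin{itemize}
\item each $u\in E$, with precondition $\ok_u$ and the postcondition it has in $T$;
\item $c_1,c_2,c_3$ for each $c\in A$, with $\pre(c_1)=\pre(c_3)=\alpha\vee\beta_c$ and $\pre(c_2)=\beta_c$;
\item an event $\mathsf{end}$, with precondition $\top$.
\end{itemize}
The designated event is $u_0$. The only solid arrows are loops for all agents of $A$ at each $c_1$ and $c_3$. The dashed arrows are
\[ u\dashed c c_1\dashed c c_2\dashed c c_3\dashed c u,\qquad c_i\dashed{\bar c}\mathsf{end}
   \qquad(u\in E,\ c\in A,\ i=1,2,3). \]

Call a world of $M_{k+1}$ \emph{main} if its last event is in $E$. The main worlds are the $((s,u),u)$ with $M,s\models\pre(u)$. They match the worlds of $M*T$ and have the same interpretation.

A $Q_c$-path from one main world to the next goes into the $c_1$-copy and follows arbitrary arrows of $M_k$ there, by inheritance. It passes through $c_2$ at a $\beta_c$-world, follows further arrows in the $c_3$-copy, and leaves at an $\alpha$-world. Such a path from $((s,u),u)$ to $((t,v),v)$ thus exists iff $M_k$ has a path from $(s,u)$ to $(t,v)$ which stays within $\alpha\vee\beta_c$ and meets $\beta_c$. Cut at its $\alpha$-worlds, the latter is precisely a sequence of one or more runs of outer programs for $c$, joining worlds of $M*T$. Hence the restriction of $M_{k+1}$ to its main worlds is isomorphic to $M*T$.

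\subsection{The stage is cleared}

An $\mathsf{end}$-world has no successor, and a $c_i$-world has an $\mathsf{end}$-world as a successor. A main world has a successor, its $a_1$-copy. Since $\bar c\ne c$, its $c$-successors are main worlds or $c_i$-worlds, and all of these have successors. Therefore
\[ \mathit{main}=\Diamond\top\wedge\neg\Diamond\neg\Diamond\top \]
holds exactly at the main worlds. Let $V_{k+2}$ announce this formula. The story is executable at $s$ iff $M,s\models\pre(u_0)$, and its result is isomorphic to $(M*T,(s,u_0))$. This proves Theorem~\ref{thm:realise}.\qed

\medskip
Theorems~\ref{thm:regular} and~\ref{thm:realise} together give the following.

\begin{corollary}[Characterisation]\label{cor:char}
An update is equivalent to a story iff it is regular. If its rank is $k$, its length is between $k+1$ and $k+3$. A story with $n$ scenes and any number of extras is equivalent to one with $n+2$ scenes and no extras.
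\end{corollary}

\begin{remark}\label{rem:rich}
Let $\dia{U,u}\phi$ say that $(U,u)$ is executable and that $\phi$ holds afterwards. By Lemma~\ref{lem:pull} it is equivalent to $\pre(u)\wedge\phi^u$, so nested update modalities can be translated into PDL from the inside out. Conversely, apply Theorem~\ref{thm:realise} to the announcement of a PDL formula, with a cast containing its agents. The formula is equivalent to $\dia{U_1,u_1}\cdots\dia{U_n,u_n}\top$ for the resulting story. So rich stories are, in effect, those whose preconditions may contain update modalities.
\end{remark}

\section{Counting scenes}\label{sec:count}

Two scenes of our construction only prepare and tidy up. We now show that neither can be saved in general. In the models defined in this section, agents of $A$ other than $a$ and $b$ have the identity relation, and fluents other than $p$ are false.

\subsection{What the first scene cannot count}

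Call a program \emph{lazy} if, for some $c\in\{a,b\}$, all its $c$-edges are loops. For a frame and an agent $d$, let $\lambda_d^{uv}$ be the graph $G_d$ with the preconditions as tests, initial state $u$ and final state $v$. Its runs are the $Q_d$-paths. It is lazy, because an edge labelled by an agent other than $d$ is an inherited loop.

Let $\Lambda_0=\mathrm{EL}$, and let $\Lambda_1$ extend the grammar of EL by the modalities of lazy programs with tests in EL. For $k\ge1$, let $\Lambda_{k+1}$ extend it by the modalities of all programs with tests in $\Lambda_k$. By induction, $\Lambda_k\subseteq\Lambda_{k+1}$ and $L_k\subseteq\Lambda_{k+1}$.

\begin{lemma}\label{lem:lazy}
For a story with $n$ scenes there is a formula in $\Lambda_{n-1}$ which, wherever the story is executable, holds iff $P_a\top$ holds afterwards.
\end{lemma}

\begin{proof}
Through a single frame, EL formulas can be pulled back into $\Lambda_1$, using
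\[ (P_d\phi)^u=\bigvee_{u\edge\ell w\text{ in }G_d}P_\ell\bigvee_v\dia{\lambda_d^{wv}}\phi^v. \]
Use this translation for the first scene in the proof of Theorem~\ref{thm:regular}. The induction there shows that $j\ge1$ scenes give a transformer with conditions in $\Lambda_{j-1}$, through which EL formulas pull back into $\Lambda_j$.

After the last scene $(U,u)$, the formula $P_a\top$ holds iff there is one $Q_a$-step. Before that scene this is expressed by the EL formula $\bigvee P_\ell\,\pre(w)$, taken over the edges $u\edge\ell w$ of $G_a$. Pull it back through the first $n-1$ scenes.
\end{proof}

Let $d_i$ be $a$ for even $i$ and $b$ for odd $i$. The \emph{corridor} $C$ has worlds $s_0,s_1,\dots$, with
\[ R_{d_i}(s_{i+1})=R_{d_i}(s_i)=\{s_i\},\qquad R_b(s_0)=\{s_0\}, \]
and $p$ true only at $s_0$. It is a KD45 model. Going down it requires alternating $a$ and $b$, and a lazy program cannot keep count of the alternations.

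\begin{lemma}[Stretching]\label{lem:stretch}
Let $s_0,s_1,\dots$ be distinct worlds of a model, between which the arrows are those of $C$. Take a lazy program with $m$ states, each of whose tests is constant on $\{s_j:j\ge D\}$, where $D\ge1$. Let $i\ge D+2m+2$, and suppose that a run through these worlds leads from $(s_i,q_0)$ to $(s_{i-2m-2},q_1)$. Then there are runs to the same pair from $(s_{i+2},q_0)$ and from $(s_{i-2},q_0)$.
\end{lemma}

\begin{proof}
Let $c\in\{a,b\}$ be an agent whose edges are all loops. Call $s_n$ a \emph{rest} if $d_n\ne c$. At a rest, $\eps$ and every agent of $A$ except $c$ have a loop. The run visits at least $m+1$ rests. So it contains pairs $(s_n,q)$ and $(s_{n'},q)$ at rests with $n\ge n'+2$.

Follow the part between these pairs until it first reaches $s_{n-2}$. Its remaining moves can be imitated without leaving $s_{n-2}$: omit the $c$-moves, which do not change the state, and make the others along loops. This gives a run from $(s_n,q)$ to $(s_{n-2},q)$.

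Shifting indices by an even number preserves runs, as long as the indices stay at least $D$. Hence $(s_{n'},q)$ is reachable from $(s_j,q)$ for every rest $s_j$ with $j\ge n'$. Shift the beginning of the given run by $\pm2$, so that it arrives at $(s_{n\pm2},q)$. Go from there to $(s_{n'},q)$ and continue as before.
\end{proof}

\subsection{The bounds are sharp}

Write $\mathit{next}$ for $a;p?;b$. Define programs $\pi_k$ and formulas $\gamma_{k+1}=\dia{\pi_k}\top$ by
\begin{align*}
\pi_0&=(a;b;a;b;\neg p?)^*;a;p?,\\
\pi_k&=(\theta_k?;\mathit{next};\theta_k?;\mathit{next})^*;\neg\theta_k?,
\qquad\text{where }\theta_k=P_a(\neg p\wedge P_b\gamma_k)\text{ and }k\ge1.
\end{align*}
The tests of $\pi_k$ are in $L_k$, and $\gamma_k\in L_k$. The induction step below uses cycles of prime length, an idea of Berman and Paterson (1981).

\begin{lemma}[Separation]\label{lem:sep}
Let $k\ge1$ and let $\Phi\subseteq\Lambda_k$ be finite. There is a finite KD45 model with worlds $x,y$ which agree on $\Phi$, such that $x\models\gamma_k$, $y\not\models\gamma_k$, $R_b(x)=\{x\}$ and $R_b(y)=\{y\}$. In particular, no formula of $\Lambda_k$ is equivalent to $\gamma_k$ on finite KD45 models.
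\end{lemma}

\begin{proof}
\emph{The case $k=1$.} In $C$, an EL formula has the same value at all $s_i$ with $i$ greater than its modal depth. Indeed the relations of the cast are serial, and no $p$-world is within that distance.

We show by induction on $\phi\in\Lambda_1$ that $s_i$ and $s_{i+2}$ agree on $\phi$ for all large $i$. Fluents, Boolean connectives and $P_c$ are immediate. Consider $\dia\pi\psi$, with $\pi$ lazy and with $m$ states. Choose $D\ge1$ from which on the claim holds for $\psi$ and the tests are constant. Let $i\ge D+2m+4$ and take a run witnessing $\dia\pi\psi$ at $s_i$. If it reaches $s_{i-2m-2}$, Lemma~\ref{lem:stretch} gives witnesses at $s_{i+2}$ and $s_{i-2}$. If it does not, shifting the whole run by $\pm2$ gives them. This proves the claim.

For odd $i$ we have $R_b(s_i)=\{s_i\}$, and $s_i\models\gamma_1$ iff $i\equiv1\pmod4$. Take $x=s_i$ and $y=s_{i+2}$ for a large such $i$, and discard the worlds above $y$.

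\medskip
\emph{From $k$ to $k+1$.} Call a set of formulas \emph{closed} if it is closed under subformulas, including tests, and under changing the initial state of $\pi$ in a member $\dia\pi\psi$. A finite subset of any $\Lambda_j$ lies in a finite closed subset of it. Assume that $\Phi\subseteq\Lambda_{k+1}$ is closed, and choose a finite closed $\Psi\subseteq\Lambda_k$ containing the tests of its programs. Take a model $Z$ with worlds $x,y$ for $\Psi$.

Let $N$ be an odd prime exceeding the number of states of each program in $\Phi$. Add to $Z$ a cycle of $N$ \emph{cells} $\{r_i,n_i,t_i\}$, with indices $0,\dots,N-1$ read modulo $N$. Among the new worlds $p$ holds just at the $n_i$, and
\begin{gather*}
R_a(r_i)=R_a(n_i)=R_a(t_i)=\{n_i,t_i\},\qquad R_b(r_i)=\{r_i\},\qquad R_b(n_i)=\{r_{i-1}\},\\
R_b(t_0)=\{y\},\qquad R_b(t_i)=\{x\}\quad(i\ne0).
\end{gather*}
This is a finite KD45 model. The program $\mathit{next}$ leads from $r_i$ to $r_{i-1}$ only, and $r_i\models\theta_k$ iff $i\ne0$. So $r_i\models\gamma_{k+1}$ iff $i$ is even.

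Redirecting the $b$-arrow of $t_0$ to $x$ changes the value of no formula of $\Psi$ at any world. This follows by induction on the formula. In the case $\dia\pi\psi$, a run uses that arrow at most once, and then stays in $Z$. It can be completed from $(y,q)$ iff it can be completed from $(x,q)$, since $\Psi$ is closed. After the redirection, rotating the cycle is an automorphism. Hence, already in the original model, the tests of programs in $\Phi$ are invariant under rotation.

We claim that for every $\phi\in\Phi$ there is a number $D(\phi)$, independent of $N$, such that corresponding worlds of any two cells $i,i'$ with $D(\phi)\le i,i'<N$ agree on $\phi$. Take $0$ for $\top$ and fluents, the maximum for Boolean connectives, and $D(\psi)+1$ for $P_c\psi$. For $\dia\pi\psi$, where $\pi$ has $m$ states, take $D(\psi)+m+1$. Consider a witnessing run from cell $i$, and count its crossings from one cell to the next.

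If there are at most $m$ crossings, rotate the part in the cycle so that it starts in cell $i'$. Both versions stay in cells numbered above $D(\psi)$. Either they end at corresponding worlds, which agree on $\psi$, or they both leave for $x$ and can continue alike.

Otherwise two of the first $m+1$ crossings end in the same state $q$. They are $l$ cells apart, where $1\le l\le m<N$. Rotations of the part between them lead from $(r_j,q)$ to $(r_{j-l},q)$ for every $j$. Since $N$ is prime, all the pairs $(r_j,q)$ are reachable from one another. So we can rotate the beginning of the run to start in cell $i'$, and then rejoin the original run. This proves the claim.

For large $N$, the worlds $r_{N-1}$ and $r_{N-2}$ are as required.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k\ge0$.
\begin{enumerate}
\item[(a)] The update $T[\pi_k]$ has rank $k$ and length $k+3$. No shorter story is equivalent to it even on finite KD45 models.
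\item[(b)] Some story with $k+1$ scenes and no extras has rank $k$ and length $k+1$.
\end{enumerate}
In particular, for every $n$ there is a story with $n$ scenes which cannot be shortened, whatever extras are used.
\end{theorem}

\begin{proof}
(a) The update is defined everywhere, and $P_a\top$ holds after it iff $\gamma_{k+1}$ held before. Suppose that a story with at most $k+2$ scenes were equivalent to it on finite KD45 models. Lemma~\ref{lem:lazy} would express $\gamma_{k+1}$ on those models in $\Lambda_{k+1}$, contrary to Lemma~\ref{lem:sep}. So the length is at least $k+3$. The rank is at most $k$, and Corollary~\ref{cor:char} makes both bounds exact.

(b) For $k=0$ any frame without extras will do. For $k\ge1$, apply Section~\ref{sec:construct} to the announcement of $\gamma_k$. Let $\sigma$ consist of $V_1,\dots,V_k$ followed by the announcement of $\gamma_k^\#$. By \eqref{eq:sharp}, $\sigma$ is executable at $(M*V_0,(s,o))$ iff $M,s\models\gamma_k$.

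If $\sigma$ had rank below $k$, its domain would be defined by some $\delta\in L_{k-1}$. Now $V_0$ has trivial preconditions and its transitive closures add nothing. So in Lemma~\ref{lem:pull} we may take $(P_c\phi)^u=\bigvee P_\ell\phi^v$, over the edges $u\edge\ell v$ of $G_c$. By induction, pulling back through $V_0$ then preserves every level $L_j$. Thus $\gamma_k$ would be equivalent to $\delta^o\in L_{k-1}\subseteq\Lambda_k$, contrary to Lemma~\ref{lem:sep}. So the rank is at least $k$, and Theorem~\ref{thm:regular} gives the rest.
\end{proof}

\subsection{Rich stories}

\begin{theorem}[Three scenes and two]\label{thm:rich}
\leavevmode
\begin{enumerate}
\item[(a)] Every regular update, and so every rich story, is equivalent to a rich story with three scenes and no extras. On reflexive models two scenes suffice.
\item[(b)] Some update of rank zero is equivalent to no rich story with one scene, even on finite S5 models.
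\item[(c)] Some update of rank zero is equivalent to no rich story with at most two scenes, even on finite KD45 models and with extras allowed.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Repeat the construction of Section~\ref{sec:construct} without inner programs. In $V_0$, give each port $q\ne o$ its test as a precondition. Worlds which fail their tests are then never created, and the others have their flags as before. Put $\ok_e=\at_e$ and go directly to the last two scenes, whose analysis is unchanged.

On reflexive models one frame can replace the first two of these three scenes. Its events are those of $T$, with their preconditions and postconditions, an event $\mathsf{end}$, and for each $c\in A$ the following \emph{$c$-events}. Each state of each $\pi_c^{uv}$ is a $c$-event, with its test as precondition; initial states again have test $\top$. Each edge $q\edge\ell q'$ of such a program gives a $c$-event $h$, with $q\dashed c h\dashed c q'$, and with a solid $\ell$-loop if $\ell\ne\eps$. Add $u\dashed c i_\pi$ and $f_\pi\dashed c v$ for $\pi=\pi_c^{uv}$, and a dashed $\bar c$-arrow from every $c$-event to $\mathsf{end}$.

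A $Q_c$-path through $h$ makes zero or more $R_\ell$-steps there. As $R_\ell$ is reflexive and transitive, this is the same as exactly one. So the worlds with events in $E$ form a copy of $M*T$. As before they are the worlds satisfying $\mathit{main}$, which the second scene announces.
\end{proof}

For (b) and (c), let the \emph{line} $Z_n$ be the S5 model on $z_0,\dots,z_n$ in which each $\{z_i,z_{i+1}\}$ is a $d_i$-class, the other classes are singletons, and $p$ holds only at $z_0$. The \emph{distance} of a world is the length of a shortest path from it to a $p$-world. Bisimilar worlds have the same distance, and $z_i$ has distance $i$.

\begin{proof}[Proof of (b)]
Apply $T[(a\cup b)^*]$ to $(Z_n,z_0)$. The designated world gets $n+1$ pairwise non-bisimilar $a$-successors. By Example~\ref{eg:T}, an equivalent frame with event set $E$ must reach all its $a$-successors in one $Q_a$-step. That allows at most $2|E|$ of them, which is too few for large $n$.
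\end{proof}

\begin{proof}[Proof of (c)]
Let $\pi=(a;b;a;b)^*$. The corridor alone will not do, since rich preconditions can tell positions in it modulo four. We hide the positions by attaching a line.

For odd $D$, form a model $M^D$ from $Z=Z_{D+3}$, the worlds $s_i$ of the corridor and a new world $t_i$ for each even $i$. The fluent $p$ holds only at $z_0$. The worlds of $Z$ keep their arrows, the $s_i$ keep their $b$-arrows, and for even $i$,
\[
R_a(s_{i+1})=R_a(s_i)=R_a(t_i)=\{s_i,t_i\},\qquad
R_b(t_i)=\begin{cases}\{z_D,z_{D+1}\}&\text{if }i=0,\\ \{z_{D+2},z_{D+3}\}&\text{if }i>0.\end{cases}
\]
This is a KD45 model in which each world reaches only finitely many others. The result of a rich story or a transformer depends, up to bisimulation, only on the reachable part. So equivalence on finite KD45 models implies equivalence on $M^D$.

\medskip
\emph{The worlds $s_j$ with $j$ odd are pairwise non-bisimilar.} The worlds $s_0,s_1$ have distance $D+2$, and $s_j$ has distance $D+4$ for $j\ge3$. So $s_0,s_1,s_2$ are the only worlds all of whose $b$-successors have distance $D+2$. This property is invariant under bisimulation. A shortest path from $s_j$ to a world with the property has length $\max(j-2,0)$.

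\medskip
\emph{Preconditions cannot see the difference.} Let $F_h$ be the set of worlds other than $z_0,\dots,z_{h-1}$. We claim that for each PDL formula there is an $h$ such that, whenever $D\ge h$, the formula is constant on $F_h$. Take $h=1$ for $\top$ and fluents, and the maximum for Boolean connectives. For $P_c\psi$ add one, using seriality if $c\in A$.

For $\dia\pi\psi$ with an arbitrary program $\pi$ of $m$ states, let $h$ work for $\psi$ and the tests, and let $D\ge h'=h+2m+1$. Ignore edges labelled by absent agents, and call a state \emph{live} if its test holds on $F_h$. By seriality, a path through live states with at most $m$ edges can be followed from any world of $F_{h'}$, and it stays within $F_h$. Let $x,x'\in F_{h'}$ and take a witnessing run from $x$.

If the run stays in $F_h$, then $\psi$ holds throughout $F_h$. Follow from $x'$ a shortest path through live states from the initial to the final state.

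Otherwise, before it first leaves $F_h$, the run visits $z_{h+2m},z_{h+2m-2},\dots,z_h$. It visits two of them in the same state $q$. So $q$ lies on a closed walk through live states which contains both an $a$-edge and a $b$-edge. From $x'$, reach state $q$ by a shortest path through live states. Two rounds of the closed walk can then bring us into $Z\cap F_h$. To see this, choose a $t$-world at an $a$-edge, wait there until the next $b$-edge, and once in $Z$ use loops. Within $Z\cap F_h$ a further round can move to either neighbour, using loops for all its other edges. Thus we can rejoin the original run in state $q$. This proves the claim.

\medskip
\emph{Two scenes fail.} Return to $\pi=(a;b;a;b)^*$. Suppose that the rich story $(U_1,e_1),(U_2,e_2)$ is equivalent to $T[\pi]$ on finite KD45 models; a single scene can be padded by announcing $\top$. Fix $D$ so that every precondition of $U_1$ is constant on all the $s_j$ and $t_j$. Let $U_1$ have $m$ events, and write $x_i$ for the resulting world $(s_i,e_1,e_2)$.

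For odd $i$, the program $\pi$ leads from $s_i$ to every $s_j$ with $j\le i$ and $j\equiv i\pmod4$, and otherwise only to $s_0$ and to worlds of $Z$. For each such $j$ choose an $a$-successor $y_j$ of $x_i$ bisimilar to $(s_j,v)$. The $y_j$ are distinct.

Let $Y_i$ be the set of worlds reachable from $s_i$ without visiting $s_{i-2m-2}$. Its size is bounded independently of $i$, so only boundedly many $y_j$ have their first coordinate in $Y_i$. Also, at most $|Z|+1$ of these $s_j$ are bisimilar to $s_0$ or to a world of $Z$. For large $i$ we can therefore choose a $j$ which is of neither kind. Write $y_j=(t,e,e')$, so that $t\notin Y_i$.

By Example~\ref{eg:T}, $y_j$ is reached from $x_i$ in one $Q_a$-step. Since $t\ne s_i$, this step comes from an edge $e_2\edge d e'$ with $d$ an agent, and a $d$-arrow from $(s_i,e_1)$ to $(t,e)$ in $M^D*U_1$. That arrow is given by a run of the lazy program $\lambda_d^{e_1e}$ of $U_1$. The run visits $s_{i-2m-2}$, and until then it avoids $Z$, which cannot be left. In this initial part replace each $t_n$ by $s_n$. We still have a run, because the tests agree and no $b$-arrow out of a $t_n$ has been used.

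Lemma~\ref{lem:stretch} now gives a run from $(s_{i+2},e_1)$ to $(t,e)$. It has at least one move, since $t\ne s_{i+2}$. So there is a $d$-arrow between these worlds, and $y_j$ is also an $a$-successor of $x_{i+2}$. Hence $s_j$ is bisimilar to a world reached by $\pi$ from $s_{i+2}$. Such a world is $s_0$, or lies in $Z$, or is some $s_{j'}$ with $j'\equiv j+2\pmod4$. All three possibilities have been excluded.
\end{proof}

\begin{remark}[Other preconditions]
The proof of part (a) never looks inside a test. A definable relation is \emph{safe for bisimulation} if, over all Kripke models, every bisimulation for the basic relations is also one for it. Hollenberg (1998) proved that the safe relations definable in monadic second-order logic are exactly those defined by regular programs with tests from the modal $\mu$-calculus; see also Fontaine and Venema (2018). So with $\mu$-calculus preconditions, three scenes realise any transformer in which the programs are replaced by such relations.
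\end{remark}

\section{Related work and discussion}\label{sec:related}

Agent-update frames and sum-product update are due to Singh et al.\ (2022), who use sequences of frames but do not study their composition. Composition of ordinary action frames appears in Baltag and Moss (2004). The recent event models of Belardinelli and Zhang (2026), which can add possibilities to an agent's beliefs, also come with a composition operation. French, Hales and Tay (2014) build action frames from simpler actions, up to a given modal depth. Theorem~\ref{thm:realise} is a decomposition of this kind for a larger class of updates, and it holds up to isomorphism.

Comparing updates by the bisimilarity of their results follows van Eijck, Ruan and Sadzik (2012). It is used to compare update mechanisms by van Ditmarsch, van der Hoek, Kooi and Kuijer (2020), and by Casta\~neda, van Ditmarsch, Rosenblueth and Vel\'azquez (2023).

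Redefining relations by programs is an established idea, found for instance in van Benthem and Liu (2007). The closest relative of our transformers is the general dynamic dynamic logic of Girard, Seligman and Liu (2012), whose operators use PDL to transform several copies of a model and then combine them. In those frameworks the programs are part of the syntax of an action. An agent-update frame has no such syntax. Our results show that ascription and inheritance generate all regular updates, and measure how many scenes this takes.

That tests strengthen PDL was proved by Berman and Paterson (1981), and hierarchies by nesting of tests are due to Berman (1978) and Peterson (1978); see Harel, Kozen and Tiuryn (2000). We do not claim the hierarchy of the levels $L_k$ as new. Counting scenes exactly needs the intermediate levels $\Lambda_k$ and Lemma~\ref{lem:stretch}, which reflect the particular form of inheritance. Alternating two agents to get around transitivity is a familiar device, used for example by Halpern and Moses (1992).

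\subsection{Discussion}

Singh et al.\ close by pointing to soft operations, such as upgrades, as a setting still to be explored. Example~\ref{eg:soft} and Theorem~\ref{thm:realise} show that one such operation is already available. When comparability is among the relations of the model, lexicographic upgrade is a story with three scenes.

Some questions remain. Our construction needs two agents. It applies to a cast of one if a single extra is allowed, and we have not determined whether a solitary agent needs this imaginary friend. For larger casts extras save at most two scenes, and we do not know the exact saving. We have also left open whether the length of a given story can be computed.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Baltag, A., \& Moss, L. S. (2004). Logics for epistemic programs. \emph{Synthese}, 139.

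Baltag, A., Moss, L. S., \& Solecki, S. (1998). The logic of public announcements, common knowledge, and private suspicions. In \emph{Proceedings of TARK VII}.

Belardinelli, G., \& Zhang, S. (2026). Belief contraction in dynamic epistemic logic. arXiv:2606.31861.

van Benthem, J. (2007). Dynamic logic for belief revision. \emph{Journal of Applied Non-Classical Logics}, 17.

van Benthem, J., van Eijck, J., \& Kooi, B. (2006). Logics of communication and change. \emph{Information and Computation}, 204.

van Benthem, J., \& Liu, F. (2007). Dynamic logic of preference upgrade. \emph{Journal of Applied Non-Classical Logics}, 17.

Berman, F. (1978). \emph{Expressiveness hierarchy for PDL with rich tests}. Technical report, University of Washington.

Berman, F., \& Paterson, M. (1981). Propositional dynamic logic is weaker without tests. \emph{Theoretical Computer Science}, 16.

Casta\~neda, A., van Ditmarsch, H., Rosenblueth, D. A., \& Vel\'azquez, D. A. (2023). Comparing the update expressivity of communication patterns and action models. arXiv:2307.05057.

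van Ditmarsch, H., van der Hoek, W., Kooi, B., \& Kuijer, L. B. (2020). Arrow update synthesis. \emph{Information and Computation}, 275. arXiv:1802.00914.

van Eijck, J., Ruan, J., \& Sadzik, T. (2012). Action emulation. \emph{Synthese}, 185.

Fischer, M. J., \& Ladner, R. E. (1979). Propositional dynamic logic of regular programs. \emph{Journal of Computer and System Sciences}, 18.

Fontaine, G., \& Venema, Y. (2018). Some model theory for the modal $\mu$-calculus: syntactic characterisations of semantic properties. \emph{Logical Methods in Computer Science}, 14. arXiv:1801.05994.

French, T., Hales, J., \& Tay, E. (2014). A composable language for action models. arXiv:1406.2103.

Girard, P., Seligman, J., \& Liu, F. (2012). General dynamic dynamic logic. In \emph{Advances in Modal Logic}, 9.

Halpern, J. Y., \& Moses, Y. (1992). A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence}, 54.

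Harel, D., Kozen, D., \& Tiuryn, J. (2000). \emph{Dynamic logic}. MIT Press.

Hollenberg, M. (1998). \emph{Logic and bisimulation}. PhD thesis, Utrecht University.

Peterson, G. L. (1978). \emph{The power of tests in propositional dynamic logic}. Technical report, University of Rochester.

Singh, S., Lodaya, K., \& Khemani, D. (2022). Changing agents and ascribing beliefs in dynamic epistemic logic. arXiv:2211.02452.

\endgroup

\end{document}
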